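\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\PLeb}{\mathcal{P}_2^{\mathrm{Leb}}}
\newcommand{\COT}{\mathcal{W}_2^{\mathrm{COT}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Convergence for\\ Infinitely Deep and Wide Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow trains an infinitely deep and wide Transformer to zero risk at a linear rate, provided the initial risk is small compared with the least eigenvalue $\lambda_0$ of a Neural Tangent Kernel (NTK). Barboni, Furuya, de Hoop and Peyr\'e proved this through the theory of metric gradient flows in the conditional Wasserstein space. We give a short proof in which training is an ODE in a Hilbert space. It rests on a bound for softmax averages, an integration by parts in depth and a triangle inequality. It needs no extra hypothesis, and for $N$ samples it raises the admissible initial risk from order $(\lambda_0/N)^3$ to order $(\lambda_0/N)^2$. We also give short proofs of two companion results, the well-posedness of training and the criterion for injectivity of the NTK. Finally we extend the convergence result to continuous token distributions, for which $\lambda_0$ vanishes.
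\end{abstract}

\section{Introduction}

Deep Transformers are trained by gradient methods on non-convex objectives, and few convergence guarantees are uniform in the numbers of layers, heads and tokens. One such guarantee is the main theorem of Barboni, Furuya, de Hoop and Peyr\'e~\cite[Thm.~4]{BFHP}, which concerns a mean-field model with a distribution of attention heads at every depth. The purpose of this paper is to prove that theorem directly, with elementary tools.

\subsection{Previous Works}

\paragraph{Infinite Depth and Width: Metric Gradient Flows}
The analysis of~\cite{BFHP} adapts the Conditional Optimal Transport theory built for ResNets in~\cite{BPV}. It differentiates the forward flow along absolutely continuous curves of measures (Prop.~3), deduces an upper gradient for the risk (Thm.~1), and identifies training with a curve of maximal slope (Thm.~2). A Polyak--\L{}ojasiewicz (P-\L{}) inequality (Prop.~4) and a perturbation bound for the least eigenvalue of the NTK (Lem.~1) then allow the metric convergence theorem of~\cite{DMP} to be applied. Herty and Liu~\cite{HL} later obtained well-posedness and local convergence results for a related model, which they set up with a compact parameter set and a head distribution common to all depths.

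\paragraph{Parameters as Random Variables}
Lifting a function of measures to an $L^2$ space is an idea of Lions, see~\cite[Ch.~5]{CD}. Chizat~\cite{Chizat} parameterizes infinitely deep ResNets in this way and points out that it removes the need for optimal transport. His general theorem compares finite and infinite networks, and assumes globally Lipschitz blocks. The lift is also used for multi-head attention in~\cite{HY}.

\paragraph{Convergence Near the Initialization}
That a local P-\L{} inequality traps a gradient flow, by bounding its length, goes back to \L{}ojasiewicz and Polyak~\cite{Polyak}. For overparameterized models it is customary to obtain the inequality by perturbing the least singular value of a Jacobian~\cite{OS,COB}. We borrow both arguments.

\subsection{Our Contributions}

We keep from~\cite{BFHP} the model, the flow-map formulation, and the plan of proving a P-\L{} inequality from the gradient in the value matrix and a lower bound on the adjoint variable. No result of~\cite{BFHP,BPV,DMP} is used. Apart from basic analysis, such as Picard iteration and Gr\"onwall's lemma, we quote only the superposition principle for continuity equations.

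\textbf{Convergence of Training (Section~\ref{sec:training}):}
Theorem~\ref{thm:main} contains~\cite[Thm.~4]{BFHP}, and Section~\ref{sec:training} proves it in full. There are three simplifications. First, the gradient of the risk is read off an exact identity for finite increments, so the forward flow is never differentiated (Proposition~\ref{prop:gradient}). Second, training becomes an ODE in $L^2$, so no metric gradient flow theory is needed (Proposition~\ref{prop:lift}). Third, we compare attention features instead of kernels, so the NTK is only evaluated at initialization. This last change also gives the better threshold. Theorem~\ref{thm:wellposed} recovers the well-posedness result~\cite[Thm.~3]{BFHP} by Picard iteration, in place of minimizing movements for a truncated architecture.

\textbf{Injectivity of the NTK (Section~\ref{sec:NTK}):}
Proposition~\ref{prop:injective} reduces the criterion of~\cite[Prop.~8]{BFHP} to the fact that a polynomial with bounded gradient is affine. Corollary~\ref{cor:infinite} deduces convergence from injectivity for token sets of any cardinality.

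\paragraph{Notations}
Euclidean and Frobenius norms are written $|\cdot|$. For a compact set $S\subset\RR^d$, the space $X=\mathcal C^0(S,\RR^d)$ has the supremum norm, and its dual $X^*$ is the space of $\RR^d$-valued measures with the total variation norm. These norms and operator norms are written $\|\cdot\|$. For $m\in X^*$ and $f\in X$, the matrix $m\otimes f=\int \mathrm{d}m(x)f(x)^\top$ satisfies $|m\otimes f|\le\|m\|\|f\|$. For a random variable $Y$ in a normed space, $\|Y\|_2=(\EE\|Y\|^2)^{1/2}$. ODEs are understood in integral form, with Bochner integrals.

\section{Training mean-field Transformers}\label{sec:training}

We estimate a single head, recall the model, lift its training to a Hilbert space, and then prove convergence.

\subsection{Attention layers}

A head has parameters $\theta=(Q,q,V)\in\Theta=\RR^{d\times d}\times\RR^d\times\RR^{d\times d}$. Let $\mu$ be a probability measure on $S$. When the tokens have been moved by a map $\Lambda\in X$, the head outputs
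\[
A_\theta(\Lambda)=V M_\theta(\Lambda),\qquad
M_\theta(\Lambda)(x)=\frac{\int e^{\langle Q\Lambda(x)+q,\Lambda(y)\rangle}\Lambda(y)\dd\mu(y)}{\int e^{\langle Q\Lambda(x)+q,\Lambda(y)\rangle}\dd\mu(y)} .
\]
Both $A$ and $M$ are smooth maps $\Theta\times X\to X$, and $\|M_\theta(\Lambda)\|\le\|\Lambda\|$. We measure an increment $\xi=(\vartheta,h)\in\Theta\times X$ by
\[
|\xi|_\theta=|\vartheta|+(1+|\theta|)\|h\| .
\]

\begin{lemma}\label{lem:attention}
Let $\|\Lambda\|,\|\Lambda'\|\le R$. Write $M,A$ for the values at $(\theta,\Lambda)$ and $M',A'$ for those at $(\theta',\Lambda')$. With $C$ depending only on $R$, all increments $\xi_1,\xi_2$ satisfy
\begin{equation}\label{eq:DM}
\|\D M\cdot\xi_1\|\le C|\xi_1|_\theta,\qquad \|\D^2M\cdot(\xi_1,\xi_2)\|\le C|\xi_1|_\theta|\xi_2|_\theta .
\end{equation}
Moreover, for $\xi=(\theta'-\theta,\Lambda'-\Lambda)$ and $\eta=|\xi|_\theta$,
\begin{gather}
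\|M'-M\|\le C\eta,\qquad \|A'-A\|\le C(1+|\theta|)\eta,\label{eq:lip}\\
\|A'-A-\D A\cdot\xi\|\le C(1+|\theta|)\,\eta\min(1,\eta).\label{eq:taylor}
\end{gather}
\end{lemma}

\begin{proof}
Let $u(x,y)=\langle Q\Lambda(x)+q,\Lambda(y)\rangle$. Its first and second differentials in $(\theta,\Lambda)$ are bounded by $C|\xi_1|_\theta$ and $C|\xi_1|_\theta|\xi_2|_\theta$, uniformly in $x,y$. Let $[f]$ be the average of $f$ for the probability measure proportional to $e^{u(x,y)}\dd\mu(y)$, so that $M=[\Lambda]$. Any directional derivative $\partial$ obeys
\[
\partial[f]=[\partial f]+[f\,\partial u]-[f][\partial u].
\]
Apply this rule once, then twice, and bound each average by a supremum. This gives~\eqref{eq:DM}. By the product rule, $A=VM$ satisfies~\eqref{eq:DM} with an extra factor $1+|\theta|$.

To bound $M'-M$, move $\Lambda$ to $\Lambda'$ with $\theta$ fixed, and then move $\theta$ to $\theta'$. The bound on $A'-A=(V'-V)M'+V(M'-M)$ follows. If $\eta\ge1$, then~\eqref{eq:taylor} follows from the bounds on $A'-A$ and $\D A$. If $\eta\le1$, it is Taylor's formula, since $1+|\theta|$ at most doubles along the segment.
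\end{proof}

\subsection{Mean-field model and training dynamics}

For $1\le j\le N$ we are given a compact set $S^j\subset\{|x|\le R_0\}$, a token distribution $\mu^j$ on $S^j$, an input token $x^j\in S^j$, and a loss $\ell^j:\RR^d\to[0,\infty)$. We assume that
\begin{equation}\label{eq:loss}
\ell^j\text{ is of class }\mathcal C^1\quad\text{and}\quad|\nabla\ell^j|^2\ge\alpha\,\ell^j\quad\text{for some }\alpha>0 .
\end{equation}
Regularity and this P-\L{} property of the losses are also assumed in~\cite{BFHP}, within the proofs of Thm.~1 and Prop.~4. They hold for $\ell^j(x)=\frac12|x-y^j|^2$. We omit the index $j$ when discussing one sample.

A Transformer is an element of $\PLeb$, the set of probability measures $\rho$ on $[0,1]\times\Theta$ with uniform first marginal and with $\Ee_2(\rho)=\int|\theta|^2\dd\rho<\infty$. The conditional law $\rho(\cdot|s)$ describes the heads at depth $s$, and the distance on $\PLeb$ is given by $\COT(\rho,\rho')^2=\int_0^1\mathcal W_2(\rho(\cdot|s),\rho'(\cdot|s))^2\dd s$. The flow-map $\Lambda(s)\in X$ and the adjoint variable $m(s)\in X^*$ solve
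\begin{align}
\partial_s\Lambda(s)&=\int A_\theta(\Lambda(s))\dd\rho(\theta|s), & \Lambda(0)&=\Id,\label{eq:forward}\\
\partial_s m(s)&=-B(s)^*m(s), & m(1)&=p\,\delta_x,\label{eq:backward}
\end{align}
where $B(s)=\int\D_\Lambda A_\theta(\Lambda(s))\dd\rho(\theta|s)$ and $p=\nabla\ell(\Lambda(1)(x))$.

From now on, $C\ge1$ denotes constants that depend only on $R_0$ and on a bound for the second moments of the parameter distributions involved. Constants $C_\ell$ may also depend on the losses.

The function $k(s)=\int(1+|\theta|)^2\dd\rho(\theta|s)$ is integrable. The vector field in~\eqref{eq:forward} is bounded by $k(s)\|\Lambda\|$, and by~\eqref{eq:lip} its Lipschitz constant on each ball is $O(k(s))$. So~\eqref{eq:forward} has a unique solution, which is bounded by $R_0\exp\int_0^1 k$. Then $\|B(s)\|\le Ck(s)$, and the linear equation~\eqref{eq:backward} has a unique solution too. Gr\"onwall's lemma, used in both directions of $s$, gives for any terminal vector $p$
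\begin{equation}\label{eq:bounds}
\|\Lambda(s)\|\le C,\qquad C^{-1}|p|\le\|m(s)\|\le C|p| .
\end{equation}
The risk and its gradient field are
\[
\Ll(\rho)=\frac1N\sum_j\ell^j\big(\Lambda^j(1)(x^j)\big),\qquad
\nabla\Ll[\rho](s,\theta)=\frac1N\sum_j\D_\theta A^j_\theta(\Lambda^j(s))^*m^j(s).
\]
By~\eqref{eq:DM} and~\eqref{eq:bounds}, this field and its $\theta$-derivative are bounded by $C_\ell(1+|\theta|)$. Its $V$-component is
\begin{equation}\label{eq:gradV}
\nabla_V\Ll[\rho](s,\theta)=\frac1N\sum_j m^j(s)\otimes M^j_\theta(\Lambda^j(s)).
\end{equation}

\begin{definition}[{\cite[Def.~2]{BFHP}}]
A gradient flow is a locally absolutely continuous curve $(\rho_t)_{t\ge0}$ in $\PLeb$ that solves $\partial_t\rho_t=\operatorname{div}_\theta(\rho_t\nabla\Ll[\rho_t])$ in the sense of distributions.
\end{definition}

The velocity in this equation is Borel in $(t,s,\theta)$, because $\Lambda$ and $m$ are limits of Picard iterates.

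\subsection{Training as an ODE in a Hilbert space}

Fix $\rho_0\in\PLeb$ and regard $([0,1]\times\Theta,\rho_0)$ as a probability space, with coordinates $(\sigma,Z_0)$. Let $H=L^2(\rho_0;\Theta)$. For $Z\in H$, let $\rho_Z\in\PLeb$ be the law of $(\sigma,Z)$, and put
\[
L(Z)=\Ll(\rho_Z),\qquad G(Z)=\nabla\Ll[\rho_Z](\sigma,Z)\in H .
\]
The law of $(Z,Z')$ given $\sigma=s$ couples $\rho_Z(\cdot|s)$ and $\rho_{Z'}(\cdot|s)$, so
\begin{equation}\label{eq:coupling}
\COT(\rho_Z,\rho_{Z'})\le\|Z'-Z\|_2 .
\end{equation}

\begin{proposition}\label{prop:gradient}
Let $Z,Z'\in H$ have flow-maps $\Lambda,\Lambda'$. Set $\eps=\|Z'-Z\|_2$, $\Delta=\Lambda'-\Lambda$ and $\eta=|Z'-Z|+(1+|Z|)\|\Delta(\sigma)\|$. Then
\begin{equation}\label{eq:stability}
\sup_s\|\Delta(s)\|\le C\eps,\qquad\|\eta\|_2\le C\eps .
\end{equation}
Moreover, $L$ is Fr\'echet differentiable on $H$, with gradient $G$.
\end{proposition}

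\begin{proof}
Write $A=A_Z(\Lambda(\sigma))$ and $A'=A_{Z'}(\Lambda'(\sigma))$, so that $\partial_s\Delta(s)=\EE[A'-A\mid\sigma=s]$ and $\Delta(0)=0$. By~\eqref{eq:lip} and Cauchy--Schwarz,
\[
\|\Delta(s)\|\le C\,\EE\big[\mathbf 1_{\sigma\le s}(1+|Z|)\eta\big]\le C\eps+C\int_0^s k(s')\|\Delta(s')\|\dd s',
\]
where $k$ is associated with $\rho_Z$. Gr\"onwall's lemma gives the first bound in~\eqref{eq:stability}, and the second follows.

Let $m$ be the adjoint variable of $\rho_Z$. Integrating the derivative of $\langle m(s),\Delta(s)\rangle$ over $[0,1]$ gives the exact identity
\[
\langle p,\Delta(1)(x)\rangle=\EE\big\langle m(\sigma),\,A'-A-\D_\Lambda A\cdot\Delta(\sigma)\big\rangle .
\]
Fix $Z$ and let $\eps\to0$. The left side is $\ell(\Lambda'(1)(x))-\ell(\Lambda(1)(x))+o(\eps)$. By~\eqref{eq:taylor}, the right side differs from $\EE\langle m(\sigma),\D_\theta A\cdot(Z'-Z)\rangle$ by at most
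\[
C|p|\,\|\eta\|_2\,\big\|(1+|Z|)\min(1,\eta)\big\|_2 .
\]
Here $\|\eta\|_2\le C\eps$. In particular $\eta\to0$ in probability, so the last factor tends to $0$ by dominated convergence. Averaging over the samples yields $L(Z')-L(Z)=\EE\langle G(Z),Z'-Z\rangle+o(\eps)$.
\end{proof}

We now use the superposition principle~\cite[Thm.~8.2.1]{AGS}, which reads as follows. Let $(\nu_t)_{t\in[0,T]}$ be a narrowly continuous curve of probability measures on $\RR^n$. Suppose that $\partial_t\nu_t+\operatorname{div}(\nu_tw_t)=0$ for a Borel field $w$ with $\int_0^T\!\int|w_t|^2\dd\nu_t\dd t<\infty$. Then there is a random absolutely continuous solution of $\dot Y_t=w_t(Y_t)$ such that $Y_t$ has law $\nu_t$ for every $t$.

\begin{proposition}\label{prop:lift}
Every gradient flow starting from $\rho_0$ has the form $\rho_t=\rho_{Z_t}$, where $(Z_t)$ starts from $Z_0$ and solves
\begin{equation}\label{eq:ODE}
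\dot Z_t=-G(Z_t)\quad\text{in }H .
\end{equation}
Along any solution of~\eqref{eq:ODE}, the risk is locally absolutely continuous and
\begin{equation}\label{eq:dissipation}
\frac{\mathrm d}{\mathrm dt}L(Z_t)=-\|G(Z_t)\|_2^2\quad\text{for a.e. }t .
\end{equation}
\end{proposition}

\begin{proof}
Let $v_t=-\nabla\Ll[\rho_t]$. On each interval $[0,T]$ the curve $\rho_t$ is narrowly continuous with bounded second moments, so $v_t$ and $\D_\theta v_t$ are bounded by $C_\ell(1+|\theta|)$. Hence, for each value of $(\sigma,Z_0)$, the equation $\dot Z_t=v_t(\sigma,Z_t)$ has a unique global solution, and $|Z_t|=O(1+|Z_0|)$ on $[0,T]$. By this uniqueness, the superposition principle for $w_t=(0,v_t)$ says that $(\sigma,Z_t)$ has law $\rho_t$. Thus $v_t(\sigma,Z_t)=-G(Z_t)$, which gives~\eqref{eq:ODE}.

Since $G$ is bounded on balls of $H$, the function $L$ is Lipschitz on balls, and~\eqref{eq:dissipation} is the chain rule.
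\end{proof}

The ODE~\eqref{eq:ODE} also gives the well-posedness theorem~\cite[Thm.~3]{BFHP}. It is proved in Appendix~\ref{app} and is not used for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:wellposed}
Suppose that the $\nabla\ell^j$ are locally Lipschitz and that $V$ is bounded on the support of $\rho_0\in\PLeb$. Then exactly one gradient flow starts from $\rho_0$.
\end{theorem}

\subsection{Convergence to a global minimizer}

\begin{definition}[{\cite[Def.~5]{BFHP}}]
Let $\Lambda^j_0$ be the flow-maps of $\rho_0$. The $V$-part of the NTK at depth $s$ is the quadratic form
\[
\KK_s(m)=\int\Big|\sum_j m^j\otimes M^j_\theta(\Lambda^j_0(s))\Big|^2\dd\rho_0(\theta|s),\qquad m=(m^j)_j\in\prod_j(X^j)^* .
\]
We let $\lambda(s)$ be its infimum over the sphere $\sum_j\|m^j\|^2=1$, and $\lambda_0=\int_0^1\lambda(s)\dd s$.
\end{definition}

Testing on an $m$ with a single non-zero entry shows that $\lambda_0\le C$.

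\begin{theorem}\label{thm:main}
For every $\Ee\ge0$ there is $c=c(\Ee,R_0,\alpha)>0$ with the following property. If $\rho_0\in\PLeb$ satisfies
\[
\Ee_2(\rho_0)\le\Ee\qquad\text{and}\qquad\Ll(\rho_0)<c\,(\lambda_0/N)^2,
\]
then every gradient flow starting from $\rho_0$ converges for $\COT$ to some $\rho_\infty\in\PLeb$ with $\Ll(\rho_\infty)=0$, and
\[
\Ll(\rho_t)\le e^{-c\lambda_0t/N}\Ll(\rho_0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Set $\kappa=(\lambda_0/N)^{1/2}$, which is positive by the hypothesis on the risk.

\emph{Step 1: the P-\L{} inequality.} Let $Z\in H$ with $\eps=\|Z-Z_0\|_2\le1$. Let $\Lambda^j,m^j,p^j$ be associated with $\rho_Z$, and put $\gamma^2=\frac1N\sum_j|p^j|^2$. Consider the random features $M^j=M^j_Z(\Lambda^j(\sigma))$ and $M^j_0=M^j_{Z_0}(\Lambda_0^j(\sigma))$. By~\eqref{eq:lip} and~\eqref{eq:stability}, $\|M^j-M^j_0\|_2\le C\eps$. Keeping only the component~\eqref{eq:gradV} of the gradient, and using $\frac1N\sum_j\sup_s\|m^j(s)\|\le C\gamma$, we get
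\begin{equation}\label{eq:triangle}
\|G(Z)\|_2\ge\Big\|\frac1N\sum_jm^j(\sigma)\otimes M^j\Big\|_2\ge\Big\|\frac1N\sum_jm^j(\sigma)\otimes M_0^j\Big\|_2-C\eps\gamma .
\end{equation}
By the lower bound in~\eqref{eq:bounds}, the square of the last norm is
\[
\frac1{N^2}\int_0^1\KK_s(m(s))\dd s\ge\frac1{N^2}\int_0^1\lambda(s)\sum_j\|m^j(s)\|^2\dd s\ge\frac{\kappa^2\gamma^2}{C^2}.
\]
Hence $\|G(Z)\|_2\ge(\kappa/C-C\eps)\gamma$. We now fix $C=C(\Ee,R_0)$ such that this holds and $\kappa\le C$. Since $\gamma^2\ge\alpha L(Z)$ by~\eqref{eq:loss},
\[
\|G(Z)\|_2\ge a\sqrt{L(Z)}\quad\text{whenever }\|Z-Z_0\|_2\le r,\qquad a=\frac{\sqrt\alpha\,\kappa}{2C},\quad r=\frac{\kappa}{2C^2}\le1 .
\]

\emph{Step 2: the length of the trajectory.} Take $c=\alpha/(64C^6)$, so that the hypothesis reads $\frac2a\sqrt{L(Z_0)}<r$. Lift the gradient flow by Proposition~\ref{prop:lift}, and let $T\le\infty$ be the first time at which $\|Z_t-Z_0\|_2=r$. For a.e.\ $t<T$ with $L(Z_t)>0$, Step~1 and~\eqref{eq:dissipation} give
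\[
\frac{\mathrm d}{\mathrm dt}L(Z_t)\le-a^2L(Z_t),\qquad
\|\dot Z_t\|_2\le\frac{\|G(Z_t)\|_2^2}{a\sqrt{L(Z_t)}}=-\frac2a\,\frac{\mathrm d}{\mathrm dt}\sqrt{L(Z_t)} .
\]
If the risk reaches $0$, then by~\eqref{eq:dissipation} the curve is constant afterwards. So its length on $[0,T)$ is at most $\frac2a\sqrt{L(Z_0)}<r$, which forces $T=\infty$. The first inequality gives the decay of the risk, as $a^2\ge c\kappa^2$. Having finite length, $Z_t$ converges in $H$ to some $Z_\infty$, and $L(Z_\infty)=0$. By~\eqref{eq:coupling}, $\rho_t\to\rho_{Z_\infty}$.
\end{proof}

\begin{remark}
The hypothesis of~\cite[Thm.~4]{BFHP} is $\Ll(\rho_0)<c'(\lambda_0/N)^3$, and its rate is $c'\lambda_0/N$. Since $\lambda_0/N\le C$, that theorem follows with $c'=c/C$.
\end{remark}

\section{Injectivity of the NTK of Attention}\label{sec:NTK}

This section treats the non-degeneracy assumption. We first characterize injectivity at the identity flow-map, and then show that injectivity is enough for convergence.

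\subsection{A criterion in terms of cumulant generating functions}

Let $g_j(q)=\log\int e^{\langle q,y\rangle}\dd\mu^j(y)$. This function is real-analytic, and $|\nabla g_j|\le R_0$. Suppose that $\Lambda^j_0(s)=\Id$, as happens when $V=0$ at initialization. Since $M^j_\theta(\Id)(x)=\nabla g_j(Qx+q)$, we have
\[
\KK_s(m)=\int|F_m(Q,q)|^2\dd\rho_0(\theta|s),\qquad F_m(Q,q)=\sum_j\int_{S^j}\mathrm dm^j(x)\,\nabla g_j(Qx+q)^\top .
\]

\begin{proposition}\label{prop:injective}
Let $U\subset\RR^{d\times d}\times\RR^d$ have non-empty interior. If $g_1,\dots,g_N$ are linearly independent modulo affine functions, then $m\mapsto F_m|_U$ is injective. The converse holds if $\bigcap_jS^j$ contains two points.
\end{proposition}

The proof goes through the moments of $m$, as in~\cite{BFHP}. We extract them by differentiating in the inner weights at zero, a device familiar from universal approximation~\cite{LLPS}. The argument for the converse is that of~\cite{BFHP}.

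\begin{proof}
Suppose $F_m=0$ on $U$. The sets $S^j$ being compact, $F_m$ is real-analytic, so it vanishes everywhere. Fix a coordinate of $\RR^d$ and let $\nu^j$ be the corresponding component of $m^j$. Then $\sum_j\int\partial_{i_0}g_j(Qx+q)\dd\nu^j(x)=0$ for each $i_0$. For $n\ge0$, differentiate in the entries $Q_{i_1l_1},\dots,Q_{i_nl_n}$ at $Q=0$:
\[
\partial_{i_0}\partial_{i_1}\cdots\partial_{i_n}\sum_j\beta_jg_j=0,\qquad\text{where }\beta_j=\int x_{l_1}\cdots x_{l_n}\dd\nu^j(x).
\]
The $\beta_j$ do not depend on $i_0,\dots,i_n$, so $\sum_j\beta_jg_j$ is a polynomial. Its gradient is bounded, so it is affine, and therefore all $\beta_j$ are zero. Thus every moment of $\nu^j$ vanishes, and $\nu^j=0$ by the Stone--Weierstrass theorem.

Conversely, suppose that $\sum_j\beta_jg_j$ is affine with $\beta\ne0$. Take $y\ne y'$ in $\bigcap_jS^j$ and a unit vector $e$. As $\sum_j\beta_j\nabla g_j$ is constant, the non-zero family $m^j=\beta_je\,(\delta_y-\delta_{y'})$ has $F_m=0$.
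\end{proof}

\subsection{Convergence with infinitely many tokens}

If some $S^j$ is infinite, then $\lambda_0=0$. Indeed, take $y_n\to y$ in $S^j$ with $y_n\neq y$, put $m^j=\frac12e\,(\delta_{y_n}-\delta_y)$, and let the other entries be zero. Then $\KK_s(m)\to0$ by dominated convergence. So Theorem~\ref{thm:main} and~\cite[Thm.~4]{BFHP} are both empty in this case, and the passage from injectivity to $\lambda(s)>0$ in~\cite[Prop.~5]{BFHP} requires finite token sets. The remedy is to test the NTK only on the adjoint variables that can occur.

For $p\in(\RR^d)^N$, let $m_p=(m_p^j)_j$ solve~\eqref{eq:backward} for $\rho_0$ with terminal values $p^j\delta_{x^j}$. Define
\[
\lambda_*=\min_{|p|=1}\int_0^1\KK_s(m_p(s))\dd s .
\]
This is the least eigenvalue of an $Nd\times Nd$ matrix. It does not depend on the losses, and again $\lambda_*\le C$.

\begin{corollary}\label{cor:infinite}
Suppose $|V|\le b$ on the support of $\rho_0$. Then Theorem~\ref{thm:main} holds with $\lambda_*$ in place of $\lambda_0$, and with $c$ depending also on $b$. Moreover $\lambda_*>0$ if, for a set of depths $s$ of positive measure, $\KK_s(m)>0$ for all $m\ne0$.
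\end{corollary}

\begin{proof}
In the last norm of~\eqref{eq:triangle}, replace $m$ by $m_p$, with the same terminal vectors $p^j$. By Lemma~\ref{lem:adjoint} in the appendix, this costs at most $C(1+b)\eps\gamma$. The resulting norm is at least $(\lambda_*/N)^{1/2}\gamma$, and the rest of the proof is unchanged. The last claim holds because, by~\eqref{eq:bounds}, $m_p(s)\ne0$ for all $s$ when $p\ne0$.
\end{proof}

For example, initialize every depth with $V=0$ and with a common law of $(Q,q)$ whose support has non-empty interior. By Proposition~\ref{prop:injective}, $\lambda_*>0$ as soon as the $g_j$ are independent modulo affine functions. With the squared loss, training then converges for all targets $y^j$ close enough to the $x^j$.

\section{Conclusion}

Once the heads are viewed as a random variable, local convergence for mean-field Transformers follows from the classical P-\L{} argument in a Hilbert space. The architecture enters only through Lemma~\ref{lem:attention} and the linearity of Attention in $V$. As in~\cite{BFHP}, the result is local and says nothing about large initial risks.

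\appendix

\section{Proof of Theorem~\ref{thm:wellposed}}\label{app}

We first show that a bound on $V$ makes both factors of the gradient Lipschitz.

\begin{lemma}\label{lem:adjoint}
Keep the notation of Proposition~\ref{prop:gradient} and its proof, and suppose that the $V$-component of $Z$ satisfies $|V|\le b$ almost surely. Let $m,m'$ solve~\eqref{eq:backward} for $\rho_Z,\rho_{Z'}$, with arbitrary terminal vectors $p,p'$. Then
\[
\|\D_\theta A'-\D_\theta A\|_2\le C(1+b)\eps,\qquad
\sup_s\|m'(s)-m(s)\|\le C|p'-p|+C(1+b)|p|\eps .
\]
\end{lemma}

\begin{proof}
Use~\eqref{eq:DM}, moving first the flow-map and then the parameter. With $W=1+|Z|+|Z'|$, this gives
\[
\|\D_\theta M'-\D_\theta M\|\le C\eta,\qquad\|\D_\Lambda M'-\D_\Lambda M\|\le CW\eta .
\]
Now differentiate $A=VM$ and write $V'\D M'-V\D M=(V'-V)\D M'+V(\D M'-\D M)$. Together with~\eqref{eq:DM} and~\eqref{eq:lip}, this yields
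\[
\|\D_\theta A'-\D_\theta A\|\le C(1+b)\eta,\qquad\|\D_\Lambda A'-\D_\Lambda A\|\le C(1+b)W\eta .
\]
By~\eqref{eq:stability} we obtain the first claim and, with Cauchy--Schwarz, $\int_0^1\|B'-B\|\dd s\le C(1+b)\eps$. The second claim follows from Gr\"onwall's lemma applied to $\partial_s(m'-m)=-(B')^*(m'-m)-(B'-B)^*m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wellposed}]
Let $H_b$ be the closed set of those $Z\in H$ with $\|Z\|_2\le b$ and $|V|\le b$ almost surely. Fix $T>0$. By~\eqref{eq:dissipation} and Cauchy--Schwarz, any solution of~\eqref{eq:ODE} from $Z_0$ satisfies $\|Z_t-Z_0\|_2\le\sqrt{TL(Z_0)}$ at all times $t\le T$ for which it is defined. Then~\eqref{eq:bounds} and~\eqref{eq:gradV} give $|\dot V_t|\le C_\ell$. Hence, up to time $T$, all solutions stay in $H_b$ for some $b=b(T)$.

On $H_{b+1}$ the map $G$ is bounded in $H$, and its $V$-component is bounded in $L^\infty$. It is also Lipschitz there by Lemma~\ref{lem:adjoint}, since $|p'-p|\le C_\ell\eps$ by~\eqref{eq:stability}. So there is $\tau>0$ such that, for every $Y\in H_b$, the Picard map
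\[
(Z_t)_t\longmapsto\Big(Y-\int_0^tG(Z_{t'})\dd t'\Big)_t
\]
is a contraction of $\mathcal C^0([0,\tau],H_{b+1})$ into itself. Finitely many such steps reach $T$. Thus~\eqref{eq:ODE} has a unique global solution from $Z_0$, and Proposition~\ref{prop:lift} gives uniqueness of the gradient flow.

For existence, set $\rho_t=\rho_{Z_t}$. This curve is locally Lipschitz by~\eqref{eq:coupling}. For a test function $\varphi$,
\[
\frac{\mathrm d}{\mathrm dt}\EE\,\varphi(t,\sigma,Z_t)=\int\big(\partial_t\varphi-\langle\nabla_\theta\varphi,\nabla\Ll[\rho_t]\rangle\big)\dd\rho_t ,
\]
and integrating in $t$ gives the continuity equation.
\end{proof}

\end{document}
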